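\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A Unique Stationary Cost Node in Infinite Horizon LQG-GMFGs\\
on Short Range Convex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite horizon linear quadratic Gaussian (LQG) Graphon Mean Field Games with a common nonzero initial mean are studied on geometric networks whose nodes uniformly fill a bounded convex domain in $\R^d$. The connection kernel is Gaussian, or radial, compactly supported and power concave; this includes the graphon of the random geometric graph. It is proved that, below a connection range depending only on the domain and the kernel, the Nash value has exactly one stationary node, which is its nondegenerate global minimum. The result holds simultaneously for all discount rates, all control weights and all tracking gains in $(0,1]$. The limiting position of this node is determined and compared with that of the node of maximal degree. At a fixed range and gain, convex networks of high dimension can have arbitrarily many strict local minima of the cost while the degree has a single stationary node.
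\end{abstract}

\section{INTRODUCTION}

Graphon Mean Field Games (GMFGs) describe large populations that interact through a network \citep{CH}. The cost at equilibrium, or Nash value, depends on the node at which an agent sits, which raises the question of where the best node is. \citet{FCH} proposed to study the nodes at which the Nash value is stationary, and \citet{Caines} gave this calculus a meaning by embedding the network in $\R^d$. \citet{FGC} calculated infinite horizon Nash values on graphons of finite rank and compared their local minima with the local maxima of the degree. Further sufficient conditions for a local minimum are given by \citet{FGCH}. Such conditions concern a given node. They leave open how many stationary nodes there are, and hence whether the first order condition identifies the best one.

We answer this question for short range geometric networks on convex domains, for the kernels in Assumption (A2) below and a common nonzero initial mean. No symmetry or smoothness of the domain is required, and no spectral condition is imposed.
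\begin{itemize}
\item There is exactly one stationary node, and it is the global minimum. The required bound on the range is independent of the parameters of the game (Theorem~\ref{main}).
\item As the range shrinks with the agents' parameters fixed, this node approaches the set of points farthest from the boundary. For the Gaussian kernel, so does the node of maximal degree. For sufficiently patient agents with gain close to one, the rescaled Nash value converges to a strictly convex function, and the two nodes can have different limits (Theorem~\ref{location}).
\item At any fixed range and gain, there are convex Gaussian networks of high dimension with as many strict local minima as one wishes (Theorem~\ref{many}).
\end{itemize}

The Nash value is built from the numbers of walks of all lengths that start at a node. Each of these is log-concave in the node, but they peak at different places, and Theorem~\ref{many} shows that this is a real obstruction. Two convexity results overcome it. Proposition~\ref{short} shows that the probability that a random walk leaves a convex domain within a short time is a convex function of its starting point, away from the boundary. Proposition~\ref{limit} shows that the Brownian limit of the Nash value is convex on the whole domain.

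The link between quadratic network games and discounted walk counts goes back to \citet{BCZ}. Convexity of the level sets of the solution of $\Delta v=k^2v$, for one value of $k$, is classical \citep{CS}. We need a statement that is joint in the point and in $k$, and prove it by the concavity maximum principle of \citet{Kor} and \citet{Ken}, applied to a Minkowski combination of domains as in \citet{Sal}. Concavity theorems are also known for fractional torsion functions \citep{Kul,LSZ}. Those concern scale invariant operators, and the graphon operators considered here are not scale invariant. Diffusive limits of networked mean field games on rings and tori are studied by \citet{HC}.

We now describe the model. Let $\Omega\subset\R^d$ be a bounded open set, $\varphi$ a radially nonincreasing probability density, and $\eps>0$ the connection range. Place nodes $\alpha_1,\dots,\alpha_n$ independently and uniformly in $\Omega$, and join $\alpha_i$ to $\alpha_l$ with probability $g(\alpha_i,\alpha_l)$, where
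\[
g(\alpha,\beta)=\varphi\big((\alpha-\beta)/\eps\big)/\varphi(0).
\]
Each node carries a cluster of agents. An agent at $\alpha_i$ tracks $\Gamma/n$ times the sum of the average states of the adjacent clusters, where $\Gamma>0$.

Our results concern the GMFG associated with infinitely many nodes and infinite clusters. The representative agent at $\alpha\in\Omega$ has dynamics and cost
\begin{gather}
dx^\alpha_t=bu^\alpha_t\,dt+\sigma\,dw^\alpha_t,\qquad x_0^\alpha\sim\mathcal N(m,\nu^2),\label{dyn}\\
\E\int_0^\infty e^{-\rho t}\big[r(u_t^\alpha)^2+(x^\alpha_t-z^\alpha_t)^2\big]dt.\label{cost}
\end{gather}
With $\varphi_\eps(y)=\eps^{-d}\varphi(y/\eps)$, the global mean field is
\begin{equation}\label{field}
z^\alpha_t=\gamma\int_\Omega\varphi_\eps(\alpha-\beta)\,\E[x^\beta_t]\,d\beta,
\qquad \gamma:=\frac{\Gamma\eps^d}{\varphi(0)|\Omega|}.
\end{equation}
We call $\gamma$ the gain. The choice $\Gamma=1$ is the game of \citet{FGC} on the embedded graphon $g$, and has $\gamma\le1$ for small $\eps$. The choice $\gamma=1$ normalizes the field by the degree that a node would have in the absence of a boundary.

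\begin{Defn}
Let $J(\alpha)$ be the value of \eqref{cost} at equilibrium. A node $\alpha\in\Omega$ is \emph{stationary} if $J$ is differentiable at $\alpha$ and $\nabla J(\alpha)=0$. A \emph{hub} is a maximizer of the degree $\delta(\alpha)=|\Omega|^{-1}\int_\Omega g(\alpha,\beta)d\beta$. An \emph{incenter} is a maximizer of $\dist(\cdot,\Omega^c)$.
\end{Defn}

\section{The LQG-GMFG Problem on a Geometric Network}

A control is admissible if it is progressively measurable and $\E\int_0^\infty e^{-\rho t}u_t^2dt<\infty$. An equilibrium is specified as follows.
\begin{enumerate}
\item (Mean fields) The map $\alpha\mapsto z^\alpha$ is bounded and measurable with values in $L^2(e^{-\rho t}dt)$.
\item (Best responses) For each $\alpha$, the control $u^\alpha$ minimizes \eqref{cost} subject to \eqref{dyn}.
\item (Consistency) The resulting states satisfy \eqref{field} at every node.
\end{enumerate}
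The following assumptions are in force throughout.

\medskip\noindent\textbf{Assumption (A1)} The set $\Omega$ is nonempty, bounded, open and convex.

\medskip
Call a function $F\ge0$ \emph{power concave} if its support is convex and $F^a$ is concave on that support for some $a>0$. Such a function is log-concave.

\medskip\noindent\textbf{Assumption (A2)} The density $\varphi$ is radial with covariance $I$. It is either Gaussian, or compactly supported and power concave.

\medskip\noindent\textbf{Assumption (A3)} $b\ne0$, $m\neq0$, $r>0$, $\rho>0$ and $0<\gamma\le1$.

\medskip
The uniform density on a ball, which gives the random geometric graph, satisfies (A2). We use two classical facts. Marginals of log-concave functions are log-concave \citep{Pre}. Products and marginals of power concave functions are power concave \citep{Bor,BL}.

Let $\xi_1,\xi_2,\dots$ be independent with density $\varphi$, and set $X_n=\eps(\xi_1+\dots+\xi_n)$. For $\alpha\in\R^d$ define
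\[
S_n(\alpha)=\PP(\alpha+X_j\in\Omega\text{ for }1\le j\le n),\qquad Q_n=1-S_n .
\]
Thus $S_0=1$, $S_n=\varphi_\eps*(1_\Omega S_{n-1})$, and $\delta$ is a multiple of $S_1$. Each $S_n$ is positive on $\overline\Omega$, and is log-concave by Pr\'ekopa's theorem. Since $\varphi$ has bounded variation, the $S_n$ have a common Lipschitz constant for fixed $\eps$. For $0<k<\sqrt2/\eps$ put
\begin{equation}\label{veps}
\lambda=1-\frac{\eps^2k^2}{2},\qquad
v_\eps(\alpha,k)=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}Q_n(\alpha)=\E\lambda^{N-1}\in(0,1],
\end{equation}
where $N$ is the first $n\geq1$ with $\alpha+X_n\notin\Omega$.

The parameters of the game will affect the shape of $J$ through two numbers $0\le\eta<K<\sqrt2/\eps$, defined by
\begin{equation}\label{etaK}
\frac{\eps^2\eta^2}2=1-\gamma,\qquad \frac{\eps^2K^2}2=1-\gamma s_*,\qquad
\text{where}\quad s_*=\frac{\kappa}{\kappa+\rho^2/4},\quad \kappa=\frac{b^2}r .
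\end{equation}
For any $0\le\eta\le K$ and $k>K$ let
\[
a_1(k)=2\eta^2\sqrt{1-K^2/k^2},\qquad a_2(k)=(k^2-\eta^2)\sqrt{1-K^2/k^2}.
\]
These weights satisfy
\begin{equation}\label{weights}
0\le a_j(k)\le 2k^2,\qquad a_j(K+)=0,\qquad a_1'\ge0,\qquad a_2'>0 .
\end{equation}

\begin{prop}\label{formula}
There is a unique equilibrium. For a constant $J_0$ independent of $\alpha$, and with $c_0=m^2\eps\pi^{-1}\sqrt{2/(\kappa s_*)}$,
\begin{equation}\label{J}
J(\alpha)=J_0+c_0\int_K^{\sqrt2/\eps}\big[a_1(k)\,v_\eps(\alpha,k)+a_2(k)\,v_\eps(\alpha,k)^2\big]\frac{dk}{k^2\sqrt\lambda}.
\end{equation}
\end{prop}

\begin{proof}
Split the state and the control into their means and their centered parts. The cost splits accordingly. The centered part is a standard regulator problem, whose value depends on neither $z$ nor $\alpha$.

For the means put $Y_t=e^{-\rho t/2}(m-\E x_t)$ and $Z_t=e^{-\rho t/2}(m-z_t)$. Admissible mean controls correspond exactly to $Y\in H^1_0(0,\infty)$, and their cost is
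\[
\int_0^\infty\Big[\kappa^{-1}\big(\dot Y^2+\tfrac{\rho^2}4Y^2\big)+(Y-Z)^2\Big]dt .
\]
Take the unitary sine transform, with frequency $\omega$. The unique minimizer is $\hat Y=s\hat Z$, where $s=\kappa/(\kappa+\rho^2/4+\omega^2)\le s_*<1$. The minimum is $\int_0^\infty(1-s)\hat Z^2d\omega$.

Let $Gf=\gamma\varphi_\eps*(1_\Omega f)$. The consistency condition becomes
\[
\hat Z=h(\omega)(1-G1)+sG\hat Z,\qquad h(\omega)=m\sqrt{2/\pi}\,\frac{\omega}{\omega^2+\rho^2/4}.
\]
The right side is a contraction on bounded maps $\Omega\to L^2(0,\infty)$. Its fixed point is $\hat Z=hp_s$, where
\begin{equation}\label{ps}
p_s:=\sum_{n\ge0}s^nG^n(1-G1)=1-\gamma(1-s)\sum_{n\ge1}(\gamma s)^{n-1}S_n
=\frac{\eta^2+(k^2-\eta^2)v_\eps(\cdot,k)}{k^2},
\end{equation}
and $k$ is determined by $\lambda=\gamma s$. Since $\omega^2=\kappa(1/s-1/s_*)$, the cost of the mean is
\[
\frac{m^2}{\pi\sqrt\kappa}\int_0^{s_*}\frac{\sqrt{1/s-1/s_*}}{1-s}\,p_s^2\,ds
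=c_0\int_K^{\sqrt2/\eps}\frac{k\sqrt{k^2-K^2}}{(k^2-\eta^2)\sqrt\lambda}\,p_s^2\,dk .
\]
Expanding the square of the last expression in \eqref{ps} gives \eqref{J}.
\end{proof}

\section{Convexity of Exit Probabilities}

This section involves only $\Omega$, $\varphi$ and $\eps$, apart from the weights in Proposition~\ref{limit}. The phrase ``for small $\eps$'' refers to a threshold depending on $\Omega$, $\varphi$ and the compact set under discussion. The letter $e$ denotes a unit vector, and matrix inequalities are understood in the sense of quadratic forms.

\subsection{Interior Nodes}

\begin{prop}\label{interior}
For each compact $\mathcal C\subset\Omega$ there is $M$ such that, for small $\eps$ and all $n\geq 1$, the function $Q_n$ is $C^3$ near $\mathcal C$ and $|D^lQ_n|\le M$ on $\mathcal C$ for $l=1,2,3$.
\end{prop}

\begin{proof}
Let $\varphi_{\eps,j}$ be the density of $X_j$. We first show that there are $j_0$ and $C$ such that, for $j\ge j_0$, this density is $C^3$ and
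\begin{equation}\label{kernel}
|D^l\varphi_{\eps,j}(y)|\le C|y|^{-d-l},\qquad l=1,2,3 .
\end{equation}
The bound is invariant under dilations. It therefore suffices to treat the density with Fourier transform $\psi_j(\omega)=\hat\varphi(\omega/\sqrt j)^j$. In the Gaussian case this density is $\varphi$, and we take $j_0=1$.

In the compactly supported case, all derivatives of $\hat\varphi$ are bounded and $|\nabla\hat\varphi(\omega)|\le C|\omega|$. Also $|\hat\varphi(\omega)|^2\le(1+c|\omega|^2)^{-1}$ for some $c>0$. This follows from Taylor's formula at $0$, from $|\hat\varphi|<1$ elsewhere, and from the decay $O(1/|\omega|)$ given by bounded variation. By the chain rule, for $i\le d+3$ and $j\ge j_0\ge2(d+3)$,
\[
|D^i\psi_j(\omega)|\le C(1+|\omega|)^i\big(1+c|\omega|^2/j\big)^{-(j-i)/2}
\le C(1+|\omega|)^i\big(1+c|\omega|^2/j_0\big)^{-j_0/4}.
\]
For $j_0$ large, Fourier inversion gives \eqref{kernel}.

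Now put $E_i=1_{\Omega^c}S_i$. Induction on $n$ gives
\[
Q_n=\sum_{j=1}^n\varphi_{\eps,j}*E_{n-j}.
\]
Here $E_0=1_{\Omega^c}$. For $i\geq1$ we have $\int E_i=\int_\Omega(S_{i-1}-S_i)$, so $\sum_{i\ge1}\int E_i\le|\Omega|$. At points whose distance from $\Omega^c$ exceeds a given $d_0>0$, the terms with $j<j_0$ vanish for small $\eps$. At such points \eqref{kernel} yields
\[
|D^lQ_n|\le C\int_{|y|\ge d_0}|y|^{-d-l}dy+C|\Omega|d_0^{-d-l}.\qedhere
\]
\end{proof}

By \eqref{veps}, the same bounds hold for $v_\eps(\cdot,k)$. Let $\tau$ be the exit time from $\Omega$ of a standard Brownian motion started at $\alpha$, and put
\[
Q(t,\alpha)=\PP(\tau\le t),\qquad v(\alpha,k)=\E e^{-k^2\tau/2}.
\]
The function $Q$ solves the heat equation, is real analytic in $\alpha$, is less than $1$ in $\Omega$, and tends to $1$ at $\partial\Omega$. The function $v$ solves $\Delta v=k^2v$ with boundary value $1$.

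By convexity, Brownian motion leaves $\overline\Omega$ immediately after $\tau$. Donsker's theorem therefore gives $\eps^2N\to\tau$ in law. Together with Proposition~\ref{interior} and the Arzel\`a--Ascoli theorem, this shows that as $\eps\to0$ and $n\eps^2\to t\in(0,\infty)$,
\begin{equation}\label{conv}
Q_n\to Q(t,\cdot)\quad\text{and}\quad v_\eps(\cdot,k)\to v(\cdot,k)\qquad\text{in }C^2_{\rm loc}(\Omega).
\end{equation}
When $n\eps^2\to0$, the Hessian of $Q_n$ tends to zero and no limit theorem of this kind determines its sign. The next result does.

\begin{prop}\label{short}
For each compact $\mathcal C\subset\Omega$ there is $t_0>0$ such that, for small $\eps$,
\[
D^2Q_n\ge0\quad\text{on }\mathcal C\quad\text{for all }1\le n\le t_0/\eps^2 .
\]
\end{prop}

\begin{proof}
\textit{Step 1.} There are an integer $q$ and $\theta>0$ such that, with $f=\varphi^{*q}$, the function $f(y)e^{\theta|y|^2/2}$ is log-concave.

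In the Gaussian case take $q=\theta=1$. Otherwise take $q\ge j_0$ even. Then $f\in C^3$ and
\[
D^2f(0)=-(2\pi)^{-d}\int\omega\otimes\omega\,\hat\varphi(\omega)^q\,d\omega<0 .
\]
Since $f$ is radial and power concave, $f(y)=h(|y|)^{1/a}$ for some $a>0$ and a concave function $h$ on a bounded interval, with $h'(0)=0$ and $h''(0)<0$. Hence $-h'(x)\ge cx$ on this interval, for some $c>0$. The eigenvalues of the Hessian of $-\log h(|y|)$ at $|y|=x$ are
\[
-h''/h+(h'/h)^2\qquad\text{and}\qquad-h'/(xh).
\]
Both are bounded below by a positive constant, which proves the claim.

\textit{Step 2.} Let $d_0=\dist(\mathcal C,\Omega^c)$. Fix $\alpha\in\mathcal C$ and $e$, and write $S(s)=S_n(\alpha+se)$. Let $\bar n=\lfloor n/q\rfloor$. If $\bar n=0$, the kernel has compact support and $Q_n$ vanishes near $\mathcal C$ for small $\eps$. Assume then that $\bar n\ge1$.

Let $Y=(Y_1,\dots,Y_{\bar n})$ be the sums of the $\xi_j$ over consecutive blocks of length $q$. Let $F(s,y)$ be the density of $Y$ on the event that the walk from $\alpha+se$ stays in $\Omega$ for $n$ steps. After a linear change of variables, $F$ is a marginal of
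\[
\prod_{j\le n}\varphi(\xi_j)\,1_\Omega(\alpha+se+X_j).
\]
So $F$ is jointly log-concave in $(s,y)$, and $\int F(s,y)dy=S(s)$.

Put $\mathcal D(y)=\eps\max_i|y_1+\dots+y_i|$. For small $\eps$,
\begin{equation}\label{free}
F(s,y)=\prod_i f(y_i)\qquad\text{if }|s|<d_0/4\text{ and }\mathcal D(y)<d_0/2,
\end{equation}
because the walk then cannot reach the boundary. (If $q>1$, it moves by $O(\eps)$ within a block.)

The function $\mathcal D$ is Lipschitz with constant $\eps\sqrt{\bar n}\le\sqrt{t_0}$. Mollifying $(d_0/4-\mathcal D)_+$ gives a smooth $\chi\ge0$, compactly supported in $\{\mathcal D<d_0/2\}$, with
\[
|\nabla\chi|\le\sqrt{t_0},\qquad \chi\ge d_0/8-\mathcal D .
\]
Doob's inequality gives $\E\mathcal D(Y)\le2\sqrt{d\,t_0}$. We can therefore choose $t_0$, depending only on $d$, $d_0$ and $\theta$, so that
\begin{equation}\label{chi}
\big(\E\chi(Y)\big)^2\ge 2t_0/\theta .
\end{equation}

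\textit{Step 3.} For $\mu\in\R$ define
\[
F_\mu(s,y)=F(s,y)\exp\big(\mu s\chi(y)-\mu^2s^2t_0/\theta\big).
\]
We claim that $F_\mu$ is log-concave on a strip $|s|<s_0$. Take $s_0<d_0/4$ with $|\mu|s_0\|D^2\chi\|_\infty\le\theta/2$. The set $\{F>0\}$ is convex, so it suffices to check the claim locally. It is clear for $y$ outside the support of $\chi$. On $\{\mathcal D<d_0/2\}$, by \eqref{free} and Step 1, $-\log F_\mu$ is a convex function plus
\[
\theta|y|^2/2-\mu s\chi(y)+\mu^2s^2t_0/\theta .
\]
The Hessian of this expression in a direction $(s',y')$ is at least
\[
\tfrac\theta2|y'|^2-2\sqrt{t_0}\,|\mu s'|\,|y'|+\tfrac{2t_0}\theta(\mu s')^2\ge0 .
\]
This proves the claim.

By Pr\'ekopa's theorem and \eqref{free}, the function
\[
\int F_\mu(s,y)\,dy=e^{-\mu^2s^2t_0/\theta}\Big[S(s)+\E\big(e^{\mu s\chi(Y)}-1\big)\Big]
\]
is log-concave near $s=0$. Choose $\mu=-S'(0)/\E\chi(Y)$. Its first derivative at $0$ then vanishes, so its second derivative at $0$ is nonpositive. Since $S(0)\le1$, this and \eqref{chi} give
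\[
S''(0)\le\mu^2\big(2t_0/\theta-\E[\chi(Y)^2]\big)\le0 .\qedhere
\]
\end{proof}

\begin{remark}
For the Gaussian kernel, Proposition~\ref{short} also follows from the inequality of \citet{Ehr}. The tilting argument replaces that inequality for the other kernels.
\end{remark}

\begin{prop}\label{largek}
For each compact $\mathcal C\subset\Omega$ there is $K_0$ such that, for small $\eps$, $D^2v_\eps(\cdot,k)>0$ on $\mathcal C$ for all $k\in[K_0,\sqrt2/\eps)$. Also $D^2v(\cdot,k)>0$ on $\mathcal C$ for all $k\ge K_0$.
\end{prop}

\begin{proof}
Take $t_0$ from Proposition~\ref{short} for a compact convex set $\mathcal C'\subset\Omega$ whose interior contains $\mathcal C$. By \eqref{conv}, $\partial_{ee}Q$ is a nonnegative solution of the heat equation on $(0,t_0)\times\operatorname{int}\mathcal C'$. Suppose it vanishes at some $(t,\alpha)$ in this set. By the strong maximum principle $\partial_{ee}Q(t,\cdot)$ vanishes on $\mathcal C'$, and by analyticity it vanishes on $\Omega$. Then $Q(t,\cdot)$ is affine on the chord through $\alpha$ in direction $e$, and tends to $1$ at both ends. This contradicts $Q(t,\alpha)<1$.

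Thus $D^2Q>0$ on $[t_0/3,2t_0/3]\times\mathcal C$. Let $n_0=\lfloor t_0/(3\eps^2)\rfloor$. By \eqref{conv} there is $c>0$ such that, for small $\eps$, $D^2Q_n\ge cI$ on $\mathcal C$ for $n_0<n\le2n_0$. We also have $D^2Q_n\ge0$ for $n\le3n_0$, and $D^2Q_n\ge-MI$ for all $n$. Summing in \eqref{veps} gives
\begin{equation}\label{three}
D^2v_\eps\ge\big[c\,x(1-x)-Mx^3\big]I,\qquad x:=\lambda^{n_0}\in\big(0,e^{-t_0k^2/8}\big].
\end{equation}
The bracket is positive once $k$ is large. For fixed $k$ we have $x\to e^{-t_0k^2/6}$ as $\eps\to0$, which gives the statement for $v$.
\end{proof}

\subsection{The Brownian Limit}

Proposition~\ref{largek} says nothing about bounded $k$, and these values appear in \eqref{J} when the agents are patient and the gain is close to one. They are handled by combining different values of $k$.

\begin{prop}\label{joint}
The function $(\alpha,\ell)\mapsto\ell\sqrt{-\log v(\alpha,1/\ell)}$ is concave on $\Omega\times(0,\infty)$. In particular, $(\alpha,\ell)\mapsto v(\alpha,1/\ell)$ has convex sublevel sets.
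\end{prop}

\begin{proof}
We may assume that $\Omega$ satisfies an interior ball condition. Indeed, the sum of $\Omega$ and a small ball does, and its exit time decreases to $\tau$ as the ball shrinks.

On the dilate $k\Omega$ let $y_k(x)=\sqrt{-2\log v(x/k,k)}$. This function is continuous up to the boundary and vanishes there. In the interior it is positive and satisfies
\[
-\Delta y_k=B(y_k,|\nabla y_k|),\qquad B(y,p)=\frac{1+p^2}{y}-p^2y .
\]
For fixed $p$, the function $B$ is strictly decreasing in $y>0$, and $y^2B$ is concave in $y>0$.

Let $\mu_0,\mu_1>0$ have sum $1$, and let $k=\mu_0k_0+\mu_1k_1$. We claim that
\begin{equation}\label{BM}
y_k(\mu_0x_0+\mu_1x_1)\ge\mu_0y_{k_0}(x_0)+\mu_1y_{k_1}(x_1),\qquad x_i\in k_i\overline\Omega .
\end{equation}
Otherwise the right side minus the left side has a positive maximum, at some $(x_0,x_1)$. At least one $x_i$ is an interior point, so $x=\mu_0x_0+\mu_1x_1$ is interior to $k\Omega$. The other point is interior as well. If it were not, moving it inward by $t$ would increase the right side by at least $c\sqrt t$, by Hopf's lemma, and would change the left side by $O(t)$.

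At the maximum the three gradients therefore coincide; let $p$ be their length. Write $h_i=y_{k_i}(x_i)$ and $\bar h=\mu_0h_0+\mu_1h_1$. Apply the second order condition along $x_i+th_ie$ and sum over an orthonormal basis of vectors $e$. This gives
\[
\bar h^2B(y_k(x),p)\le\sum_i\mu_ih_i^2B(h_i,p)\le\bar h^2B(\bar h,p).
\]
Hence $y_k(x)\ge\bar h$, a contradiction. This proves \eqref{BM}.

Given a convex combination $(\alpha,\ell)=\sum_i\theta_i(\alpha_i,\ell_i)$, apply \eqref{BM} with $k_i=1/\ell_i$, $x_i=\alpha_i/\ell_i$ and $\mu_i=\theta_i\ell_i/\ell$. The result is the asserted concavity. Finally, for $0<c<1$, the inequality $v\le c$ says that this concave function is at least the linear function $\ell\sqrt{-\log c}$.
\end{proof}

\begin{prop}\label{limit}
For all $0\le\eta\le K<\infty$, the function
\[
H_{\eta,K}(\alpha)=\int_K^\infty\big[a_1(k)\,v(\alpha,k)+a_2(k)\,v(\alpha,k)^2\big]\frac{dk}{k^2}
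\]
has a positive definite Hessian at every point of $\Omega$.
\end{prop}

\begin{proof}
On compact subsets of $\Omega$, $v$ decays exponentially in $k$. By interior estimates so do its derivatives in $\alpha$. We may therefore differentiate under the integral.

Fix $\alpha$, $e$ and $j\in\{1,2\}$, and let $u(\alpha,\ell)=v(\alpha,1/\ell)^j$. This function is smooth, has $u_\ell>0$, and has convex sublevel sets. Its Hessian is thus nonnegative in the direction $(e,-u_e/u_\ell)$, which is tangent to the level set. That inequality can be written as
\begin{equation}\label{key}
u_{ee}\ge\frac{2u_eu_{e\ell}}{u_\ell}-\frac{u_e^2u_{\ell\ell}}{u_\ell^2}
=\partial_\ell\Big(\frac{u_e^2}{u_\ell}\Big).
\end{equation}

Take $0<d_0<\dist(\alpha,\Omega^c)$. For small $\ell'$ we have $u(\alpha\pm d_0e,\ell')<u(\alpha,\ell)$. Convexity of the sublevel set then gives $\pm d_0u_e+(\ell'-\ell)u_\ell\le0$ at $(\alpha,\ell)$. Hence $d_0|u_e|\le\ell u_\ell$, and $u_e^2/u_\ell\le\ell|u_e|/d_0\to0$ as $\ell\to0$. Integrating \eqref{key} from $0$ to $1/k$ yields
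\begin{equation}\label{U}
U_j(k):=\int_k^\infty\partial_{ee}(v^j)(\alpha,k')\,\frac{dk'}{k'^2}\ \ge\ \frac{u_e^2}{u_\ell}(\alpha,1/k)\ \ge\ 0 .
\end{equation}
By \eqref{weights} and Fubini's theorem,
\[
\partial_{ee}H_{\eta,K}(\alpha)=\int_K^\infty\big(a_1'U_1+a_2'U_2\big)dk\ge0 .
\]
If equality holds, then $U_2=0$ on $(K,\infty)$. By \eqref{U}, both $\partial_ev$ and $\partial_{ee}(v^2)$ then vanish at $(\alpha,k)$ for all $k>K$. So does $\partial_{ee}v$, contrary to Proposition~\ref{largek}.
\end{proof}

\subsection{Nodes Near the Boundary}

Fix an incenter $o$ and let $R=\dist(o,\Omega^c)$.

\begin{prop}\label{compare}
For each $\zeta\in(0,R)$ there is $t_1>0$ such that $Q_n(o)\le\frac12Q_n(\alpha)$ whenever $1\le n\le t_1/\eps^2$, $\alpha\in\overline\Omega$ and $\dist(\alpha,\Omega^c)\le R-\zeta$.
\end{prop}

\begin{proof}
The tail $T(x)=\PP(X_n\cdot e>x)$ does not depend on $e$. It is log-concave with $T(0)=1/2$, so $T(x+y)\le2T(x)T(y)$ for $x,y\ge0$. A supporting half-space at the boundary point nearest to $\alpha$ gives $Q_n(\alpha)\ge T(R-\zeta)$.

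Choose unit vectors $e_1,\dots,e_L$ such that $|y|\ge R$ implies $y\cdot e_i>R-\zeta/2$ for some $i$. The inequalities of L\'evy and Chebyshev give
\[
Q_n(o)\le2L\,T(R-\zeta/2)\le4L\,T(\zeta/2)\,T(R-\zeta)\le16Lt_1\zeta^{-2}Q_n(\alpha).
\]
Take $t_1=\zeta^2/(32L)$.
\end{proof}

\begin{prop}\label{boundary}
There is a compact convex set $\mathcal C_0\subset\Omega$ with the following property. For small $\eps$, all $k\in(0,\sqrt2/\eps)$ and all $\alpha\in\overline\Omega\setminus\mathcal C_0$, the one-sided derivative of $v_\eps(\cdot,k)$ at $\alpha$ in the direction $o-\alpha$ is negative.
\end{prop}

\begin{proof}
Take $t_1$ from Proposition~\ref{compare} with $\zeta=R/2$, and let $n_1=2\lfloor t_1/(2\eps^2)\rfloor$. By Donsker's theorem there are $c,\vartheta\in(0,1)$ such that two bounds hold for small $\eps$. First, $S_{n_1}\le\vartheta$ on $\Omega$. Second, from any point of the ball $B(o,R/2)$, the walk stays in $\Omega$ for $n_1$ steps and ends in that ball with probability at least $c$. For $jn_1<n\le(j+1)n_1$, the Markov property then gives
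\begin{equation}\label{markov}
S_n(o)\ge c^{j+1}\quad(j\ge0),\qquad S_n(\alpha)\le\vartheta^{j-1}S_{n_1}(\alpha)\quad(j\ge1).
\end{equation}
Put $\Lambda=\log(1/c)\sum_{j\ge1}(j+1)\vartheta^{j-1}$.

If $\dist(\alpha,\Omega^c)<\zeta'$, then $S_{n_1/2}(\alpha)\le\PP(\max_{i\le n_1/2}X_i\cdot e<\zeta')$. By Donsker's theorem we can fix $\zeta'\in(0,R/2)$ so that this is at most $ce^{-4\Lambda}$ for small $\eps$. Let $\mathcal C_0=\{\dist(\cdot,\Omega^c)\ge\zeta'\}$, which is compact and convex.

Let $\alpha\in\overline\Omega\setminus\mathcal C_0$. By log-concavity, the one-sided derivative $S_n'$ in the direction $o-\alpha$ exists and satisfies
\[
S_n'\ge S_n(\alpha)\log\frac{S_n(o)}{S_n(\alpha)} .
\]
By Proposition~\ref{compare}, the choice of $\zeta'$ and \eqref{markov}, this gives
\[
S_n'\ge
\begin{cases}
0,& n\le n_1/2,\\
4\Lambda\,S_{n_1}(\alpha),& n_1/2<n\le n_1,\\
-(j+1)\vartheta^{j-1}\log(1/c)\,S_{n_1}(\alpha),& jn_1<n\le(j+1)n_1,\ j\ge1 .
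\end{cases}
\]
Since $\lambda^{n-1}$ decreases in $n$,
\[
\sum_{n\geq1}\lambda^{n-1}S_n'\ge\lambda^{n_1}n_1S_{n_1}(\alpha)(2\Lambda-\Lambda)>0 .
\]
The common Lipschitz bound on the $S_n$ justifies differentiating \eqref{veps} term by term.
\end{proof}

\section{Stationary Cost Nodes and Hubs}

\begin{thm}\label{main}
Let (A1) and (A2) hold. There is $\eps_0=\eps_0(\Omega,\varphi)>0$ such that, for all $\eps\le\eps_0$ and all parameters satisfying (A3), the Nash value has exactly one stationary node $\alpha^*$. This node is the global minimum and the only local minimum of $J$ in $\Omega$, and $D^2J(\alpha^*)>0$.
\end{thm}

\begin{proof}
Take $\mathcal C_0$ from Proposition~\ref{boundary}, and the corresponding $K_0$ from Proposition~\ref{largek}. By \eqref{J} and Proposition~\ref{interior}, $J$ is $C^2$ near $\mathcal C_0$ for small $\eps$, with
\begin{equation}\label{hess}
c_0^{-1}\partial_{ee}J=\int_K^{\sqrt2/\eps}\Big[(a_1+2a_2v_\eps)\,\partial_{ee}v_\eps+2a_2(\partial_ev_\eps)^2\Big]\frac{dk}{k^2\sqrt\lambda}.
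\end{equation}

\textit{Step 1.} We show that, for small $\eps$, $D^2J>0$ on $\mathcal C_0$ for all parameters. Suppose not. Then there is a sequence $\eps\to0$, with parameters, points of $\mathcal C_0$ and unit vectors, along which \eqref{hess} is nonpositive. The integrand is positive for $k>\max(K,K_0)$, so $K<K_0$ along the sequence. Passing to a subsequence, we may assume that $(\eta,K,\alpha,e)$ converges to some $(\bar\eta,\bar K,\bar\alpha,\bar e)$.

By Proposition~\ref{limit}, the integral that represents $\partial_{\bar e\bar e}H_{\bar\eta,\bar K}(\bar\alpha)$ is positive. Choose $L>K_0$ such that its part over $k<L$ is positive. For $k<L$ the integrand in \eqref{hess} is uniformly bounded, by \eqref{weights} and Proposition~\ref{interior}. By \eqref{conv} and dominated convergence, the part of \eqref{hess} over $k<L$ has a positive limit. The part over $k\ge L$ is positive. This is a contradiction.

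\textit{Step 2.} Formula \eqref{J} extends $J$ continuously to $\overline\Omega$. By Proposition~\ref{boundary} and dominated convergence, $J$ has a negative one-sided derivative towards $o$ at each point of $\overline\Omega\setminus\mathcal C_0$. Hence all stationary nodes and all local minima lie in $\mathcal C_0$. In particular the minimum over $\overline\Omega$ is attained in $\mathcal C_0$, and is stationary. By Step 1, $J$ is strictly convex on the convex set $\mathcal C_0$, so it has no other stationary node there.
\end{proof}

\begin{remark}
For a compactly supported kernel, every node outside a boundary layer of width $O(\eps)$ is a hub. The degree does not distinguish these nodes, whereas the Nash value selects exactly one. For the Gaussian kernel, $-\log S_1$ is convex, real analytic and coercive, hence strictly convex. The degree then has a single stationary node at every range. This hub is a weighted barycenter of $\Omega$, and so lies in $\Omega$.
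\end{remark}

We next locate $\alpha^*$. By \eqref{etaK}, $K\to\infty$ as $\eps\to0$ whenever $b$, $r$ and $\rho$ are fixed. The number $K$ stays bounded exactly when $1-\gamma=O(\eps^2)$ and $\rho\sqrt r/|b|=O(\eps)$.

\begin{thm}\label{location}
Let (A1)--(A3) hold, and let $\eps\to0$, with parameters that may depend on $\eps$.
\begin{enumerate}
\item[(i)] If $K\to\infty$, every limit point of $\alpha^*$ is an incenter. For the Gaussian kernel, every limit point of the hub is an incenter.
\item[(ii)] If $(\eta,K)\to(\bar\eta,\bar K)$ with $\bar K<\infty$, then $(J-J_0)/c_0\to H_{\bar\eta,\bar K}$ locally uniformly in $\Omega$, and $\alpha^*$ converges to the unique minimizer of this strictly convex function.
\item[(iii)] For each such pair $(\bar\eta,\bar K)$ there is a planar trapezoid on which, for the Gaussian kernel, $\alpha^*$ and the hub converge to different points.
\end{enumerate}
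\end{thm}

\begin{proof}
(i) Fix $\zeta\in(0,R)$, take $t_1$ from Proposition~\ref{compare}, and let $n_0=\lfloor t_1/(3\eps^2)\rfloor$. Suppose that $\dist(\alpha,\Omega^c)\le R-\zeta$. The difference $Q_n(\alpha)-Q_n(o)$ is always at least $-1$, and it is nonnegative for $n\le3n_0$. For $n_0<n\le2n_0$ it is at least $\frac12\PP(X_{n_0}\cdot e>R)$, which exceeds some $c>0$ for small $\eps$ by the central limit theorem. As in \eqref{three},
\[
v_\eps(\alpha,k)-v_\eps(o,k)\ge c\,x(1-x)-x^3,\qquad 0<x=\lambda^{n_0}\le e^{-t_1k^2/8}.
\]
Once $K$ is large this is positive for all $k>K$. Then $J(\alpha)>J(o)$, so $\alpha\ne\alpha^*$. For the Gaussian kernel $Q_1>0$, and Proposition~\ref{compare} with $n=1$ gives $\delta(\alpha)<\delta(o)$. Since $\zeta$ is arbitrary, both claims follow.

(ii) On a compact subset of $\Omega$, Doob's inequality gives $Q_n\le Cn\eps^2$, and so $v_\eps\le2C/k^2$. Moreover
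\[
\int_L^{\sqrt2/\eps}\frac{dk}{k^2\sqrt\lambda}\le\frac1L .
\]
By \eqref{weights}, the part of the integral in \eqref{J} over $k>L$ is therefore $O(1/L)$, uniformly in $\eps$. The part over $k<L$ converges by \eqref{conv}. This gives locally uniform convergence. As $\alpha^*$ remains in $\mathcal C_0$, each of its limit points minimizes $H_{\bar\eta,\bar K}$. The minimizer is unique by Proposition~\ref{limit}.

(iii) Let $\Omega_\iota=\{|x_1|<2,\ |x_2|<1+\iota x_1\}$. For small $\iota>0$ this trapezoid has a unique incenter, which tends to $(1,0)$ as $\iota\to0$. By dominated convergence, the functions $H_{\bar\eta,\bar K}$ of $\Omega_\iota$ converge pointwise to that of the rectangle $\Omega_0$. They are convex, so the convergence is locally uniform. The limit is strictly convex and even, so their minimizers tend to $(0,0)$. Now fix a small $\iota$ and apply (i) to the hub and (ii) to $\alpha^*$.
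\end{proof}

\begin{remark}
For $\gamma=1$ and $\rho\sqrt r/|b|=o(\eps)$, the limiting Nash value is
\[
H_{0,0}(\alpha)=\sqrt{\pi/2}\;\E\big[(\tau+\tau')^{-1/2}\big],
\]
where $\tau'$ is an independent copy of $\tau$. Part (i) parallels the known fact that the hot spot of a convex conductor starts among its incenters; see \citet{Var} and \citet{BMS}.
\end{remark}

\begin{remark}
The equivalence between maximal degree and minimal cost in \citet{FGC} assumes that $\theta(\lambda_\ell)+\theta(\lambda_k)=\rho/2$ for the eigenvalues $\lambda_\ell<1$ of the graphon, where $\theta(\lambda)=\sqrt{\rho^2/4+(1-\lambda)\kappa}$. Each term exceeds $\rho/2$, so that condition cannot be met. Theorem~\ref{location} gives an asymptotic form of the equivalence. On Gaussian networks with a unique incenter, it holds in the limit when $K\to\infty$, and it can fail when $K$ has a finite limit.
\end{remark}

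The restriction on the range in Theorem~\ref{main} cannot be dropped.

\begin{thm}\label{many}
Fix $\eps>0$, parameters $b,r,\rho,m,\gamma$ satisfying (A3), and an integer $p\geq1$. There are a dimension $d$ and a bounded open convex set $\Omega\subset\R^d$ on which, for the Gaussian kernel, $J$ has at least $p$ strict local minima while the degree has exactly one stationary node.
\end{thm}

\begin{proof}
By scaling, let $\eps=1$. Put $\varrho(u)=\frac12+(p+1)u$, and consider the convex set
\[
\Omega=\big\{(x,y,w)\in\R\times\R\times\R^h:\ 0<x<L,\ \ |y|<2-x/L,\ \ |w|^2<h\,\varrho(x/L)\big\}.
\]
Let $P_n(a)$ be the probability that a scalar standard Gaussian walk from $0$ stays in $(-a,a)$ for $n$ steps. It is positive, continuous and strictly increasing in $a$. Let $u\in(0,1)$ be such that $\varrho(u)$ is not an integer. As $L\to\infty$, the set $\Omega$ seen from $(Lu,0,0)$ tends to a cylinder. The law of large numbers in $\R^h$ then gives
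\[
\lim_{h\to\infty}\lim_{L\to\infty}S_n(Lu,0,0)=P_n(2-u)\,1_{\{n<\varrho(u)\}} .
\]

By \eqref{veps} and \eqref{J}, $J(\alpha)$ is a fixed function of the sequence $(S_n(\alpha))_{n\geq1}\in[0,1]^{\mathbb N}$. This function is continuous under termwise convergence and strictly decreasing in each term. Hence $J(Lu,0,0)$ has an iterated limit $\bar J(u)$. Define $u_i$ by $\varrho(u_i)=i$, for $1\le i\le p+1$. Then $\bar J$ jumps down at each $u_i$ and is strictly increasing on each $(u_i,u_{i+1})$. Choosing $u_i^-<u_i<u_i^+$ close to $u_i$, we obtain
\[
\bar J(u_i^+)<\min\{\bar J(u_i^-),\bar J(u_{i+1}^-)\},\qquad 1\le i\le p .
\]
These inequalities hold for $J$ itself if we take $h$ large and then $L$ large. So $x\mapsto J(x,0,0)$ has a local minimum in each of the $p$ intervals $(Lu_i^-,Lu_{i+1}^-)$.

The $S_n$ extend to entire functions that are locally bounded uniformly in $n$, so $J$ is real analytic. The minima are therefore strict along the axis. Each $S_n$ is log-concave and even in $(y,w)$, and $S_1$ is strictly log-concave. Thus $J(x,y,w)>J(x,0,0)$ for $(y,w)\ne0$, and the minima are strict in $\Omega$. The statement about the degree was shown in Remark~2.
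\end{proof}

Finally, uniqueness extends to agents with vector states, if the threshold may depend on their dynamics. Replace \eqref{dyn} by $dx=(Ax+Bu)dt+\Sigma\,dw$, with $A-\frac\rho2I$ Hurwitz and a common Gaussian initial law of mean $m$. Use the running cost $|u|^2+|x-z|^2$. Let $\mathcal B$ be the bounded map $u\mapsto\int_0^te^{A(t-t')}Bu_{t'}dt'$ between the spaces $L^2(e^{-\rho t}dt)$, and let $x^0_t=e^{At}m$.

\begin{prop}
Let (A1) and (A2) hold and assume that $\mathcal B^*x^0\ne0$. Then the conclusions of Theorem~\ref{main} hold for this game, for all $\gamma\in(0,1]$ and all $\eps\le\eps_0(\Omega,\varphi,A,B,\rho)$.
\end{prop}

\begin{proof}
Let $\mathcal T=\mathcal B\mathcal B^*(I+\mathcal B\mathcal B^*)^{-1}$, which is nonnegative with $\|\mathcal T\|<1$. Put $Z=x^0-z$. The optimal mean is $x^0-\mathcal TZ$, and its cost is $\langle(I-\mathcal T)Z,Z\rangle$. Consistency reads $Z=(1-G1)x^0+G\mathcal TZ$. As in Proposition~\ref{formula}, there is a unique solution, and
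\[
J=\text{constant}+\int_{[0,\|\mathcal T\|]}(1-s)\,p_s^2\,d\varpi(s),
\]
where $\varpi$ is the spectral measure of $\mathcal T$ at $x^0$. By assumption, $\varpi$ charges $(0,\|\mathcal T\|]$.

For small $\eps$, every $s$ in that interval corresponds in \eqref{ps} to some $k\ge K_0$. By Propositions~\ref{largek} and~\ref{boundary}, $p_s^2$ has a positive definite Hessian on $\mathcal C_0$, and a negative one-sided derivative towards $o$ outside $\mathcal C_0$. For $p_0=1-\gamma S_1$ the corresponding weak inequalities hold, by Propositions~\ref{short} and~\ref{compare} and log-concavity. Step 2 of the proof of Theorem~\ref{main} now applies.
\end{proof}

\section{Conclusion}

On short range convex networks satisfying (A1)--(A3), the first order condition $\nabla J=0$ has a single solution, and that solution is the optimal location. The number $K$, which compares discounting and loss of gain with the connection range, governs its limiting position. The threshold $\eps_0$ is obtained by compactness and is not explicit. The examples with many local minima use high dimension and a fixed gain $\gamma$. It remains open whether uniqueness holds at every range in the plane, or under the normalization $\Gamma=1$.

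\end{document}
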